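# EXACT MINIMAX RISK FOR SPHERE SIZE UNFOLDING FROM UNEQUALLY BINNED LINEAR SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Spektor-Lord-Willis problem asks for the intensity of sphere radii, given the chords cut by a line. It is studied for binned Poisson data, squared $L^2$ loss and Sobolev-type classes of known radius and known smoothness $a>1/2$. The minimax risk over all estimators is determined up to a factor $1+o(1)$. The result is uniform over all binnings into intervals whose lengths, measured in the squared radius, are $O(n^{-1/(2a+3)})$ and comparable between neighbours. The risk is given by a variational formula and is attained by an affine estimator. When the bin lengths also follow a continuous profile, the limiting constant is computed. For classes of small radius, an example shows that without comparability of neighbours a nonlinear estimator can beat every affine one by a constant factor.

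*Key words and phrases:* Aliasing, discretization, exact minimax constant, Poisson inverse problem, stereology, van Trees inequality.

## 1. Introduction

Spheres with random radii in $[0,1]$ are scattered through an opaque material, their centres forming a homogeneous Poisson process. Only the chords that they cut from a test line can be measured. If $xf(x)$ is the intensity of the radii, the half-lengths of the chords form a Poisson process on $[0,1]$ with intensity $n\mathcal Kf$ with respect to $y\,dy$. Here $n$ is proportional to the length of the line, and
$$(\mathcal Kf)(y)=2\int_y^1f(x)\,d\mu(x),\qquad d\mu(x)=x\,dx .$$
The recovery of $f$ is called the Spektor-Lord-Willis (SLW) problem, after Spektor (1950) and Lord and Willis (1951). We assume that the chords are only counted in $N$ bins.

Dudek and Szkutnik (2008), henceforth DS08, considered ellipsoids of smoothness $a>1/2$ and small radius, bins with endpoints $\sqrt{j/N}$, and $n=O(N^{2a+3})$. Their Theorem 1 says that a spectral estimator has risk of order $n^{-2a/(2a+3)}$, and that this order is minimax up to a logarithmic factor. Szkutnik (2010) removed the logarithm. Adaptive wavelet and kernel estimators were later studied by Ćmiel (2012) and by Ćmiel, Szkutnik and Wojdyła (2018). These results concern the order of the risk, and we know of no exact constant for the SLW problem. The special bins of DS08 are dictated by the method of Johnstone and Silverman (1991), which needs the binned singular functions to be pairwise parallel or orthogonal.

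This paper replaces the order of the risk by its exact asymptotic value, and dispenses with the special bins and with the smallness of the radius. Theorem 1 covers every binning into intervals, of length $O(n^{-1/(2a+3)})$ in the squared radius, in which neighbours have comparable lengths. The bins may otherwise be arbitrary, and their number may be of the critical order $n^{1/(2a+3)}$, at which aliasing contributes to the leading term. Proposition 3 shows that comparability cannot simply be omitted. Theorem 2 evaluates the limit when the bin lengths also follow a continuous profile. This includes the bins of DS08 and bins of equal width in the radius. The estimator depends on the smoothness and the radius, and adaptation is not treated.

The form of the answer and the use of nearly Gaussian priors go back to Pinsker (1980); see Efromovich and Pinsker (1996) for heteroscedastic noise. We also borrow the duality between linear minimax estimators and least favourable covariances (Pilz (1986)), the use of the van Trees inequality for Pinsker-type bounds (Belitser and Levit (1995)), priors built from short blocks (Golubev and Nussbaum (1990)), and IMS localization (Cycon et al. (1987)). The additional difficulty is that no fixed basis diagonalizes the binned problem. We show that a nearly least favourable prior can nevertheless be formed from two parts: one function that is almost invisible in the counts, and a covariance with uniformly small eigenvalues.

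Section 2 introduces the variational formula. The lower bound is proved in Section 3, and the main theorem in Section 4. Explicit constants are given in Section 5. The more technical proofs are in the Appendix.

## 2. Discretization, Classes of Functions and a Variational Formula

Fix $a>1/2$ and $C>0$. Put $\delta=n^{-1/(2a+3)}$ and $\omega_\nu=(2\nu+1)\pi/2$. The letters $K$ and $c$ denote positive constants that do not depend on $n$.

By Proposition 1 of DS08, the functions $\phi_\nu(x)=2\sin(\omega_\nu x^2)$, $\nu\ge0$, form an orthonormal basis of $L^2(\mu)$, and $\mathcal K\phi_\nu(y)=2\omega_\nu^{-1}\cos(\omega_\nu y^2)$. For $e=\sum e_\nu\phi_\nu$, let $\|e\|$ be the $L^2(\mu)$ norm and $\|e\|_a^2=\sum\omega_\nu^{2a}e_\nu^2$. We work with $z=y^2$ and write
$$G_e(z)=(\mathcal Ke)(\sqrt z),\qquad u_e=G_e/\sqrt2 .$$
The functions $c_\nu(z)=\sqrt2\cos\omega_\nu z$ form an orthonormal basis of $L^2([0,1],dz)$. With $|u|_s^2=\sum\omega_\nu^{2s}\langle u,c_\nu\rangle^2$ we have $|u|_1=|u'|_0$, $\|e\|=|u_e|_1$ and $\|e\|_a=|u_e|_{a+1}$.

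Let $\mathcal H$ be the Hilbert space $\{e:e_0=0,\ \|e\|_a<\infty\}$. Put $D_0=(\pi/2)^{2a}C^2$, $D(f)=D_0-\|f-\phi_0\|_a^2$, and
$$\mathcal F=\{f\in\phi_0+\mathcal H:\ D(f)\ge0,\ G_f\ge0\}.$$
This is the class $\mathcal F_{a,C}$ of DS08 without those functions for which the model is undefined. The smallness assumption of DS08 implies
$$C^2\sum_{\nu\ge1}(2\nu+1)^{-2a}<1. \tag{2.1}$$
Under (2.1) nothing is removed, and $G_f/G_{\phi_0}$ is bounded away from $0$ and $\infty$, because $|G_f/G_{\phi_0}-1|\le\sum_{\nu\ge1}|f_\nu|$. We assume (2.1) only where we say so.

The class $\mathcal F$ is convex and, since $a>1/2$, compact in the uniform norm. Let $\mathcal F^\circ$ consist of the $f\in\mathcal F$ with $G_f>0$ on $[0,1)$. For every $e$,
$$|G_e(z)|\le(1-z)\|e\|_\infty\le\|e\|_\infty G_{\phi_0}(z). \tag{2.2}$$

A binning $\mathcal B$ is a partition of the $z$-interval $[0,1]$ into intervals $I_1,\dots,I_N$. The counts $n_j$ are independent Poisson variables with means $\frac n2\int_{I_j}G_f$. Let
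$$R_n(\mathcal B)=\inf_{\tilde f}\sup_{f\in\mathcal F}E_f\|\tilde f-f\|^2,$$
and let $A_n(\mathcal B)$ be the same infimum over affine estimators $w_0+\sum n_jw_j$, $w_j\in L^2(\mu)$. We write $\mathfrak B_n(B,\gamma)$ for the set of binnings with
$$\max_j|I_j|\le B\delta,\qquad \gamma^{-1}\le|I_{j+1}|/|I_j|\le\gamma .$$
For the bins of DS08, $\gamma=1$, and the first condition is their assumption $n=O(N^{2a+3})$.

Let $P$ be the orthogonal projection onto functions constant on the bins. The Poincaré and Hölder inequalities give
$$|u-Pu|_0\le\pi^{-1}\max_j|I_j|\,|u|_1,\qquad |u|_0\le\ell|u|_1\ \Longrightarrow\ |u|_1\le\ell^a|u|_{a+1}. \tag{2.3}$$
For $f\in\mathcal F^\circ$ and $\lambda>0$ define
$$\mathcal V(f,\lambda)=\sup\sum_i\big(|u_i|_1-\sqrt\lambda\,|u_i|_{a+1}\big)_+^2\in[0,\infty].$$
The supremum is over finite systems $u_i=u_{e_i}$, $e_i\in\mathcal H$, for which the step functions $Pu_i/\sqrt{PG_f}$ are orthonormal. The quantity that will describe the risk is
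$$M_n(\mathcal B)=\sup_{f\in\mathcal F^\circ}\ \inf_{\lambda>0}\big\{\lambda D(f)+n^{-1}\mathcal V(f,\lambda)\big\}. \tag{2.4}$$

It has a Bayesian form. Let $J:\mathcal H\to L^2(\mu)$ be the inclusion, and define $X=X_f:\mathcal H\to\mathbb R^N$ by
$$(Xe)_j=\sqrt{n/2}\,\int_{I_j}G_e\Big/\Big(\int_{I_j}G_f\Big)^{1/2},\qquad\text{so that}\qquad |Xe|^2=n\int\frac{(Pu_e)^2}{PG_f}.$$
For a nonnegative trace class operator $\Sigma$ on $\mathcal H$, put
$$b_f(\Sigma)=\min_W\big\{\operatorname{tr}[(J-WX)\Sigma(J-WX)^*]+\|W\|_{HS}^2\big\}. \tag{2.5}$$
The minimum is attained at $W=J\Sigma X^*(I+X\Sigma X^*)^{-1}$, for which $J-WX=J(I+\Sigma X^*X)^{-1}$. Thus $b_f$ is concave and continuous in the trace norm. For $\Sigma=\sum_{i\le k}e_i\otimes e_i$,
$$b_f(\Sigma)=\operatorname{tr}[Q(I+\Phi)^{-1}],\qquad Q_{il}=\langle e_i,e_l\rangle_{L^2(\mu)},\quad\Phi_{il}=Xe_i\cdot Xe_l . \tag{2.6}$$

**Lemma 1.** *Let $f\in\mathcal F^\circ$.*

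*a. For $D\ge0$, $\ \inf_{\lambda>0}\{\lambda D+\mathcal V(f,\lambda)/n\}=\sup\{b_f(\Sigma):\operatorname{tr}\Sigma\le D\}$.*

*b. For any $e_i\in\mathcal H$ and any orthonormal $g_i\in L^2(\mu)$, with the convention $0/0=0$,*
$$\mathcal V(f,\lambda)\ge n\sum_i\big(\langle e_i,g_i\rangle-\sqrt\lambda\|e_i\|_a\big)_+^2/|Xe_i|^2 .$$

*c. If a linear operator $U=UP$ satisfies $|u'-Uu|_0\le\sqrt\lambda|u|_{a+1}$ for all $u$, then $\mathcal V(f,\lambda)\le\|U\sqrt{PG_f}\|_{HS}^2$.*

**Proof.** For nonnegative $p,q,r$,
$$\sup_{s\ge0}\Big\{\frac{sp^2}{1+sq^2}-sr^2\Big\}=\frac{(p-r)_+^2}{q^2}. \tag{2.7}$$
An orthogonal change of the $e_i$ leaves $\Sigma$ unchanged and makes $\Phi$ diagonal. Rescaling each $e_i$ according to (2.7) then gives
$$\sup_\Sigma\{b_f(\Sigma)-\lambda\operatorname{tr}\Sigma\}=\mathcal V(f,\lambda)/n .$$
(If $Xe=0$ and $\|e\|>\sqrt\lambda\|e\|_a$ for some $e$, both sides are infinite.) The right side in *a* is a concave, nondecreasing, continuous function of $D$, so *a* follows by conjugate duality.

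The Bessel and Schwarz inequalities bound (2.6) from below by $\sum_i\langle e_i,g_i\rangle^2/(1+\Phi_{ii})$, and (2.7) gives *b*. For *c*, note that $(|u_i|_1-\sqrt\lambda|u_i|_{a+1})_+\le|UPu_i|_0$, and sum the squares. ∎

Low frequencies will be estimated by least squares.

**Lemma 2.** *Let $\max|I_j|\le\pi/\tau$ and $0<\eta\le1/2$. Let $\Pi$ project onto the $c_\nu$ with $\omega_\nu\le\eta\tau$, and let $\Gamma=(\Pi P\Pi)^{-1}\Pi P$, the inverse being taken on the range of $\Pi$. Then $\|\Gamma\|\le4/3$, and $r=u-\Gamma u$ satisfies*
$$|r|_{a+1}\le(1+\eta)|u|_{a+1},\qquad\tau^{a+1}|r|_0+\tau^a|r|_1\le K_\eta|u|_{a+1}.$$

**Proof.** By (2.3), $\|(I-P)\Pi\|\le\eta$, so $\Pi P\Pi\ge3/4$ on the range of $\Pi$. With $\bar u=u-\Pi u$ we have $r=\bar u-\Gamma\bar u$ and $\Pi P\bar u=-\Pi(I-P)\bar u$. Hence
$$|\Gamma\bar u|_0\le\tfrac43\eta\tau^{-1}|\bar u|_1\le\tfrac43\eta\tau^{-1}(\eta\tau)^{-a}|u|_{a+1}.$$
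The frequencies of $\Gamma\bar u$ are at most $\eta\tau$, and those of $\bar u$ are larger. The bounds follow. ∎

**Proposition 1.** *Uniformly over binnings with $\max|I_j|\le B\delta$, one has $M_n\asymp\delta^{2a}$ as $n\to\infty$.*

**Proof.** Take $\tau=\pi/(B\delta)$, $\eta=1/2$ and $Uu=(\Gamma u)'$. Lemmas 1c and 2 give $\mathcal V(f,K\delta^{2a})\le K\delta^{-3}$, and $\delta^{-3}/n=\delta^{2a}$.

For the lower bound take $f=\phi_0$ and $e^{(\nu)}=\omega_\nu\phi_\nu+\omega_{\nu+1}\phi_{\nu+1}$, for odd $\nu\in[\delta^{-1},2\delta^{-1}]$. These functions are orthogonal. Also $G_{e^{(\nu)}}=4\cos(\pi z/2)\cos((\nu+1)\pi z)$, so $|Xe^{(\nu)}|^2\le Kn$. Lemma 1b gives $\mathcal V(\phi_0,\lambda)\ge c\delta^{-3}$ for $\lambda\le c\delta^{2a}$. For larger $\lambda$ the term $\lambda D_0$ suffices. ∎

## 3. Lower Bounds for the Risk

Functions with $Pu=0$ are invisible in the counts. Let
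$$\lambda_0=\sup\{|u|_1^2:\ Pu=0,\ |u|_{a+1}\le1\}.$$
By (2.3), $\lambda_0\le(B\delta/\pi)^{2a}$ on $\mathfrak B_n(B,\gamma)$. The next lemma says that the bound defining $\lambda_0$ is stable when $Pu$ is small but not zero. It is the only step that uses $\gamma$, and it is proved in the Appendix.

**Lemma 3.** *For every $\eta>0$ there is $K$ such that, for large $n$, all $\mathcal B\in\mathfrak B_n(B,\gamma)$ and all $u$,*
$$|u|_1^2\le(\lambda_0+\eta\delta^{2a})|u|_{a+1}^2+K\delta^{-2}|Pu|_0^2 .$$

We use the matrix van Trees inequality (Van Trees (1968), Gill and Levit (1995)). Suppose that $\theta\in\mathbb R^k$ has a compactly supported Lipschitz density with finite information matrix $\mathcal I_0$, and that the data follow a smooth model with information matrix $\mathcal I(\theta)$. Then every estimator satisfies $E(\tilde\theta-\theta)(\tilde\theta-\theta)^T\ge(\mathcal I_0+E\,\mathcal I(\theta))^{-1}$.

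**Proposition 2.** *If $\mathcal B_n\in\mathfrak B_n(B,\gamma)$, then $\liminf R_n(\mathcal B_n)/M_n(\mathcal B_n)\ge1$.*

**Proof.** *Step 1: a fixed centre.* By Lemma 1a there are $f_n\in\mathcal F^\circ$ and finite rank $\Sigma_n$ with $\operatorname{tr}\Sigma_n\le D(f_n)$ and $b_{f_n}(\Sigma_n)=(1-o(1))M_n$. It suffices to argue along subsequences, so let $f_n\to f_\infty$ uniformly. Then $\limsup D(f_n)\le D(f_\infty)$.

Fix $\eta\in(0,1/2)$ and put $f=(1-\eta)f_\infty+\eta\phi_0$ and $D'=(1-\eta)D(f)>0$. Then $G_f\ge\eta G_{\phi_0}$. For large $n$ we have $(1-2\eta)\operatorname{tr}\Sigma_n\le D'$ and, by (2.2), $G_f\ge(1-\eta)G_{f_n}$. Formula (2.6) gives
$$b_f((1-2\eta)\Sigma_n)\ge(1-2\eta-o(1))M_n .$$
Below, $X=X_f$, and constants may depend on $\eta$ and $f$.

*Step 2: a covariance with small eigenvalues.* Put $\lambda_1=\lambda_0+2\eta\delta^{2a}$. Among nonnegative operators on the range of $\Sigma_n$ with trace at most $D'$, let $\Sigma$ maximize $b_f(\Sigma)+\lambda_1(D'-\operatorname{tr}\Sigma)$. Then
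$$b_f(\Sigma)+\lambda_1(D'-\operatorname{tr}\Sigma)\ge(1-2\eta-o(1))M_n. \tag{3.1}$$
Let $\sigma$ be the largest eigenvalue of $\Sigma$. We claim that $\sigma=O(\delta)$.

Suppose that $\sigma>0$, let $x$ be a corresponding unit eigenvector, and put $y=(I+\Sigma X^*X)^{-1}x$. By (2.5), the derivative of $b_f$ in the direction $x\otimes x$ is $\|y\|^2$. Decreasing $\sigma$ is admissible, so $\|y\|^2\ge\lambda_1$. The vector $y=x-\Sigma X^*Xy$ lies in the range of $\Sigma$, and therefore
$$\sigma^{-1}\|y\|_a^2+|Xy|^2\le\langle y,\Sigma^{-1}y\rangle_a+|Xy|^2=\sigma^{-1}\langle x,y\rangle_a\le\sigma^{-1}\|y\|_a .$$
Hence $\|y\|_a\le1$ and $|Xy|^2\le1/\sigma$. Since $|Pu_y|_0^2\le K|Xy|^2/n$, Lemma 3 yields
$$\lambda_1\le\lambda_0+\eta\delta^{2a}+K\delta^{2a+1}/\sigma ,$$
which proves the claim.

*Step 3: the prior.* Choose $g$ with $Pu_g=0$, $\|g\|_a^2=D'-\operatorname{tr}\Sigma$ and $\|g\|^2\ge(\lambda_0-\eta\delta^{2a})\|g\|_a^2$. Its coefficient $g_0$ need not vanish, but (2.3) gives
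$$|g_0|=\omega_0|\langle(I-P)u_g,(I-P)c_0\rangle|\le K\delta^2\|g\|\le K\delta^{a+2}.$$
Put $\bar g=g-g_0\phi_0\in\mathcal H$. It is bounded in $\mathcal H$ and tends to zero in $L^2(\mu)$, hence also weakly in $\mathcal H$ and uniformly.

Write $\Sigma=\sum_{i\le k}e_i\otimes e_i$ with nonzero $e_i$ orthogonal in $\mathcal H$. Put $e(\theta)=\sum\theta_ie_i$ and $f_{\theta,\epsilon}=f+e(\theta)+\epsilon\bar g$, $\epsilon=\pm1$. The functions
$$S_1(\theta)=\max_\epsilon\|f_{\theta,\epsilon}-\phi_0\|_a,\qquad S_2(\theta)=\|e(\theta)\|_\infty$$
have Lipschitz constants $O(\sqrt\sigma)$.

Let $\theta$ be standard normal for the moment. Then $\|e(\theta)\|_a^2$ has mean $\operatorname{tr}\Sigma$ and variance at most $2\sigma D'$. Its inner product with a bounded element of $\mathcal H$ has variance $O(\sigma)$. Thus $S_1^2\le D_0-\eta D(f)+o_P(1)$. Also $S_2=o_P(1)$, because each coefficient of $e(\theta)$ is $o_P(1)$ and the frequencies above $m$ contribute at most $Km^{1/2-a}\|e(\theta)\|_a$.

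Consequently, for a large constant $K_1$, the function
$$\zeta=\min\{1,\ K_1(\sqrt{D_0}-S_1)_+,\ (2-2S_2/\eta^2)_+\}$$
equals $1$ with probability tending to one. It has compact support and Lipschitz constant $o(1)$. On its support, for large $n$, (2.2) gives $G_{f_{\theta,\epsilon}}\ge(1-2\eta)G_f$, and so $f_{\theta,\epsilon}\in\mathcal F$.

Now give $\theta$ the density $\zeta^2\varphi/Z$, where $\varphi$ is the standard normal density and $Z\to1$. Let $\epsilon$ be an independent symmetric sign. For a unit vector $p$,
$$p^T\mathcal I_0p=Z^{-1}\int(2\partial_p\zeta-\zeta\,p\cdot\theta)^2\varphi\le1+o(1),$$
uniformly in $p$.

*Step 4: the Bayes risk.* For either sign, the information matrix of the counts is at most $(1-2\eta)^{-1}\Phi$. Let $\tilde f$ be an estimator with finite maximal risk, and put $Y=\tilde f-f-e(\theta)$. Project $\tilde f-f$ onto the span of the $e_i$ and apply the van Trees inequality for each sign. By (2.6),
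$$E\|Y\|^2\ge(1-2\eta-o(1))\,b_f(\Sigma).$$

Given $\theta$, the mean counts $m_j^\pm$ for the two signs differ by $n|g_0|\int_{I_j}G_{\phi_0}$. The Hellinger bound for Poisson laws gives
$$\varpi^2:=E\big[E(\epsilon\mid\theta,\text{counts})^2\big]\le\sup_\theta\sum_j\Big(\sqrt{m_j^+}-\sqrt{m_j^-}\Big)^2\le Kng_0^2=O(\delta).$$
Since $Y$ is a function of $\theta$ and the counts,
$$E\|Y-\epsilon\bar g\|^2\ge E\|Y\|^2+\|\bar g\|^2-2\varpi\|\bar g\|(E\|Y\|^2)^{1/2}\ge(1-\varpi)(E\|Y\|^2+\|\bar g\|^2).$$
Finally, $\|\bar g\|^2\ge\lambda_1(D'-\operatorname{tr}\Sigma)-(3\eta D_0+o(1))\delta^{2a}$. With (3.1), this gives
$$R_n\ge(1-2\eta-o(1))^2M_n-(3\eta D_0+o(1))\delta^{2a}.$$
Apply Proposition 1 and let $\eta\to0$. ∎

## 4. The Estimator and its Exact Risk

The maximal risk of $w_0+\sum n_jw_j$ is a convex function of $(w_0,\dots,w_N)$. Let $\hat f_n$ be an affine estimator whose maximal risk is at most $(1+1/n)A_n$. The following is the main result.

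**Theorem 1.** *Let $a>1/2$, $C>0$, $B>0$ and $\gamma\ge1$. Uniformly over $\mathcal B\in\mathfrak B_n(B,\gamma)$, as $n\to\infty$,*
$$R_n(\mathcal B)\ \sim\ \sup_{f\in\mathcal F}E_f\|\hat f_n-f\|^2\ \sim\ M_n(\mathcal B)\ \asymp\ n^{-2a/(2a+3)},$$
*where $M_n$ is given by (2.4). Moreover, $R_n\le A_n\le M_n$ for every $n$ and every binning.*

**Proof.** By Propositions 1 and 2, it remains to prove $A_n\le M_n$. The average risk of an affine estimator is convex and continuous in its coefficients. It is linear and continuous in the prior, and the priors on $\mathcal F$ form a compact convex set. By the minimax theorem of Sion (1958), $A_n$ is the supremum over priors of the smallest average risk of an affine estimator.

Giving an extra weight $\eta$ to $\phi_0$ leaves at least $1-\eta$ times that smallest risk. We may therefore assume that the prior mean $\bar f$ lies in $\mathcal F^\circ$. The prior covariance $\Sigma$ on $\mathcal H$ satisfies $\operatorname{tr}\Sigma\le D(\bar f)$.

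Put $m_j=\frac n2\int_{I_j}G_{\bar f}$ and $Z_j=(n_j-m_j)/\sqrt{m_j}$. Given $f$, the vector $Z$ has mean $X_{\bar f}(f-\bar f)$, and its covariance matrix averages to the identity. The average risk of $\bar f+WZ$ is therefore the expression minimized in (2.5). By Lemma 1a, its minimum is at most $M_n$. ∎

DS08 asked whether nonlinear estimators could do better than linear ones. On $\mathfrak B_n(B,\gamma)$ they cannot improve on affine estimators even in the constant. A bounded number of very narrow bins can change this, as shown in the Appendix.

**Proposition 3.** *Assume (2.1). There are binnings with $\max|I_j|=O(\delta)$ for which $\limsup R_n/A_n<1$.*

## 5. Explicit Constants and Comparison of Binnings

Let $I_n(z)$ be the bin containing $z$. We say that the binnings have *profile* $\rho$ if $\rho:[0,1]\to[0,\infty)$ is continuous and
$$\sup_z\big|\,\delta^{-1}|I_n(z)|-\rho(z)\big|\to0 .$$
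For example, let the endpoints be $Z(j/N)$, where $Z$ is an increasing $C^1$ bijection of $[0,1]$, and let $1/(N\delta)\to\kappa<\infty$. Then the profile is $\kappa Z'\circ Z^{-1}$. The bins of DS08 have profile $\kappa$. Bins of equal width in the radius have profile $2\kappa\sqrt z$, with $\gamma=3$.

A grid of step $h$ confounds a frequency $\omega$ with the frequencies $\xi_m=\omega+2\pi m/h$, $m\in\mathbb Z$. For $0<\omega<1$ and $0\le h<\pi$, with $\operatorname{sinc}x=(\sin x)/x$, define
$$\Theta(s)=(s-\omega^{2a})\sum_{m\ne0}\frac{(\omega/\xi_m)^4}{|\xi_m|^{2a}-s}\qquad(\Theta=0\text{ if }h=0),$$
$$V(\omega,h)=\frac{\omega^2}{\operatorname{sinc}^2(\omega h/2)}\max_{\omega^{2a}\le s\le1}\frac{(1-s)(s-\omega^{2a})}{s\,(1-\Theta(s))},\qquad v(h)=\frac1\pi\int_0^1V(\omega,h)\,d\omega .$$
Lemma 5 in the Appendix shows that $\Theta<1$ and that $v$ is continuous on $[0,\pi)$. The next lemma is also proved there.

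**Lemma 4.** *Let the binnings have profile $\rho$, let $t>0$, and put $\tau=t/\delta$.*

*a. If $t\max\rho<\pi$, then for each $\eta>0$, uniformly in $f\in\mathcal F^\circ$,*
$$\tau^{-3}\mathcal V(f,(1+\eta)\tau^{-2a})\le\int_0^1G_f\,v(t\rho)\,dz+o(1).$$

*b. For each $f\in\mathcal F^\circ$, $\liminf\tau^{-3}\mathcal V(f,\tau^{-2a})$ is at least $\int_0^1G_f\,v(t\rho)\,dz$ if $t\max\rho<\pi$, and is infinite if $t\max\rho>\pi$.*

**Theorem 2.** *Let $a>1/2$ and $C>0$. If $\mathcal B_n\in\mathfrak B_n(B,\gamma)$ have profile $\rho$, then*
$$n^{\frac{2a}{2a+3}}R_n(\mathcal B_n)\to\Psi(\rho):=\max_{f\in\mathcal F}\ \inf_{t>0,\ t\max\rho<\pi}\Big\{t^{-2a}D(f)+t^3\int_0^1G_f(z)\,v(t\rho(z))\,dz\Big\}.$$

**Proof.** Denote the expression in braces by $\Xi(f,t)$. It is nonnegative, and concave and upper semicontinuous in $f$. By Theorem 1, we must show that $\delta^{-2a}M_n\to\Psi$.

Given $\eta>0$, compactness of $\mathcal F$ provides a finite set of $t$ such that every $f$ has $\Xi(f,t)<\Psi+\eta$ for one of them. Lemma 4a then gives $\limsup\delta^{-2a}M_n\le\Psi$.

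Conversely, fix $f\in\mathcal F^\circ$ with $D(f)>0$, and write $\lambda=(\delta/t)^{2a}$. Since $\mathcal V$ is nondecreasing in $t$, for $t_i\le t\le t_{i+1}$ we have
$$\delta^{-2a}\{\lambda D(f)+\mathcal V(f,\lambda)/n\}\ge t_{i+1}^{-2a}D(f)+\delta^3\mathcal V(f,(\delta/t_i)^{2a}).$$
Take a fine finite grid that avoids $\pi/\max\rho$. Choose its ends so that the first term exceeds $\Psi$ to the left of the grid, and the second term eventually exceeds $\Psi$ to the right. Lemma 4b gives $\liminf\delta^{-2a}M_n\ge\inf_t\Xi(f,t)$. Any $f\in\mathcal F$ may be replaced by $(1-\eta)f+\eta\phi_0$, which by concavity costs at most a factor $1-\eta$. ∎

The restriction $t\max\rho<\pi$ says that the widest bins limit the cut-off frequency $t/\delta$. The maximum over $f$ reflects a conflict: the radius of the ellipsoid can be spent on high frequencies, or on raising the Poisson noise.

**Corollary 1.** *Assume (2.1). Put $S^2=\sum_{\nu\ge1}(2\nu+1)^{-2a-4}$, and let $y>0$ solve $(a+3)Sy^2+3y=aSC^2$. Put*
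$$D_*=\Big(\frac\pi2\Big)^{2a}(C^2-y^2),\qquad m_*=\frac{8(1+Sy)}{\pi^2},\qquad v_0=\frac{2a^2}{3\pi(a+3)(2a+3)}.$$

*a. One has*
$$\Psi(0)=(2a+3)\Big(\frac{D_*}3\Big)^{\frac3{2a+3}}\Big(\frac{v_0m_*}{2a}\Big)^{\frac{2a}{2a+3}},$$
*and the maximum is attained at $f_*=\phi_0+(y/S)\sum_{\nu\ge1}(-1)^\nu(2\nu+1)^{-2a-2}\phi_\nu$.*

*b. Let $t_*^{2a+3}=2aD_*/(3v_0m_*)$ and $v_2=(12\pi)^{-1}\int_0^1\omega^4(1-\omega^a)^2d\omega$. For continuous $\rho\ge0$, not identically zero,*
$$\Psi(\kappa\rho)=\Psi(0)+\kappa^2v_2t_*^5\int_0^1G_{f_*}\rho^2\,dz+o(\kappa^2)\quad(\kappa\to0),\qquad\Psi(\kappa\rho)\sim C^2\Big(\frac{\kappa\max\rho}2\Big)^{2a}\quad(\kappa\to\infty).$$

**Proof.** We have $V(\omega,0)=\omega^2(1-\omega^a)^2$, so $v(0)=v_0$. Also $\int G_f=8\pi^{-2}\sum_\nu(-1)^\nu f_\nu(2\nu+1)^{-2}$. Minimization in $t$ and the Schwarz inequality reduce *a* to maximizing $(C^2-y^2)^3(1+Sy)^{2a}$ over $0\le y\le C$.

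Since $0\le\Theta=O(h^{2a+4})$, we have $0\le v(h)-v_0-v_2h^2=O(h^4)$. For the zero profile, $t_*$ is the unique minimizer of $\Xi(f_*,\cdot)$. The point $f_*$ is a stationary point of the strictly concave $\Xi(\cdot,t_*)$, hence its unique maximizer. Taking $t=t_*$ bounds $\Psi(\kappa\rho)$ from above, and taking $f=f_*$ bounds it from below. In each bound the remaining optimizer converges to $f_*$ or $t_*$ as $\kappa\to0$, which gives the expansion.

As $\kappa\to\infty$, take $t=(1-\eta)\pi/(\kappa\max\rho)$ for the upper bound and $f=\phi_0$ for the lower bound. ∎

Binnings with equal numbers of bins are compared by normalizing $\int1/\rho=1$. With few bins, equal widths in the radius cost a factor tending to $4^a$ relative to the bins of DS08. With many bins, $\int G_{f_*}\rho^2$ can be brought arbitrarily close to $(\int G_{f_*}^{1/3})^3<\int G_{f_*}$ by taking $\rho$ proportional to $\max(G_{f_*},\eta)^{-1/3}$. This is the cube-root rule of Panter and Dite (1951). It shows that, under (2.1), the bins of DS08 are not optimal for small $\kappa>0$.

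## Appendix

**Proof of Lemma 3.** Let $|u|_{a+1}=1$. Fix an integer $d\ge a+2$ and a small $\theta>0$. In this proof $K$ does not depend on $\theta$.

For $\varepsilon=\theta^{2i}\delta$, $1\le i\le\lceil\theta^{-2a-4}\rceil$, the frequency bands $[\theta/\varepsilon,1/(\theta\varepsilon))$ are disjoint. Choose $\varepsilon$ so that its band contributes at most $\theta^{2a+4}$ to $|u|_{a+1}^2$. Let $u_1$ be the part of $u$ with $\omega_\nu<\theta/\varepsilon$. Then
$$|u-u_1|_0\le2\theta\varepsilon^{a+1},\qquad|u-u_1|_1\le(\theta\delta)^a,\qquad\varepsilon^d|u_1|_d\le\theta\varepsilon^{a+1}.$$
With $\vartheta=\theta+\varepsilon^{-a-1}|Pu|_0$, it follows that
$$|Pu_1|_0+\varepsilon^d|u_1|_d\le3\vartheta\varepsilon^{a+1}. \tag{A.1}$$
We modify $u_1$ to make it invisible.

Merge the bins from left to right into cells. Close a cell as soon as its length reaches $\varepsilon$, and join any remainder to the last cell. Call a cell composite if it contains more than one bin. Every cell has length at least $\varepsilon$, and a composite cell has length at most $(2+\gamma)\varepsilon$. A neighbour of a cell of length $\ell$ is either composite or a single bin of length at most $\gamma\ell$.

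Thus each composite cell lies, together with its neighbours, in a union $Q$ of $d$ consecutive cells with lengths in $[\varepsilon,K\varepsilon]$. These unions have bounded overlap. A polynomial of degree less than $d$ with zero mean on $d$ disjoint intervals vanishes. Taylor's formula, scaling and compactness of the set of cell configurations therefore give
$$\varepsilon^l\|u_1^{(l)}\|_{L^2(Q)}\le K\big(\|Pu_1\|_{L^2(Q)}+\varepsilon^d\|u_1^{(d)}\|_{L^2(Q)}\big),\qquad0\le l\le d. \tag{A.2}$$

Let $\chi$ be a smooth function that equals $1$ on the composite cells and vanishes at distance more than $\varepsilon/2$ from them, with $|\chi^{(l)}|\le K\varepsilon^{-l}$ for $l\le d$. It is constant near $0$ and near $1$. By (A.1) and (A.2),
$$|\chi u_1|_0+\varepsilon^d|\chi u_1|_d\le K\vartheta\varepsilon^{a+1}.$$
The function $(1-\chi)u_1$ vanishes on the composite cells. On each remaining bin, subtract a rescaled copy of a fixed bump in $C_c^\infty(0,1)$ so as to cancel the mean. These bins have length at least $\varepsilon$, so the sum $u_2$ of the bumps satisfies
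$$|u_2|_0+\varepsilon^d|u_2|_d\le K|P((1-\chi)u_1)|_0\le K\vartheta\varepsilon^{a+1}.$$

Now $\tilde u=(1-\chi)u_1-u_2$ has $P\tilde u=0$. Interpolation gives $|\tilde u-u_1|_{a+1}\le K\vartheta$ and $|\tilde u-u_1|_1\le K\vartheta\delta^a$. Therefore
$$|u|_1\le\sqrt{\lambda_0}(1+K\vartheta)+K\vartheta\delta^a+(\theta\delta)^a\le\sqrt{\lambda_0}+K(\theta+\theta^a)\delta^a+K_\theta\delta^{-1}|Pu|_0 .$$
Choose $\theta$ small and square. ∎

We next solve the problem on an equidistant grid. For $h>0$ and $0<\omega<\pi/h$, put $k_m=\operatorname{sinc}(\xi_mh/2)/\xi_m$ and $\beta_m=|\xi_m|^{2a}$. For $h=0$ only the index $m=0$ is present, with $k_0=1/\omega$. For a real sequence $\alpha$, write $|\alpha|^2=\sum\alpha_m^2$ and $|\alpha|_\beta^2=\sum\beta_m\alpha_m^2$.

**Lemma 5.** *For $0<\omega<1$ and $0\le h<\pi$, one has $\Theta<1$. The function $V$ is continuous, and bounded for $h\le h_1<\pi$. There is a sequence $w$, measurable in $(\omega,h)$, such that $|w|^2=V$ and*
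$$|\alpha-(k\cdot\alpha)w|\le|\alpha|_\beta\quad\text{for all }\alpha. \tag{A.3}$$
*Moreover, $V=\sup_\alpha(|\alpha|-|\alpha|_\beta)_+^2/(k\cdot\alpha)^2$.*

**Proof.** Suppose that $k\cdot\alpha=0$ and $0<|\alpha|_\beta<\infty$. Then $\sum\alpha_m\xi_m^{-1}e^{i\xi_mx}$ has zero mean on $[-h/2,h/2]$. The Poincaré inequality gives $\sum\alpha_m^2\xi_m^{-2}\le(h/\pi)^2|\alpha|^2$, and Hölder's inequality then gives
$$|\alpha|<|\alpha|_\beta. \tag{A.4}$$

We have $\beta_m>1$ for $m\ne0$, and $k_m^2=k_0^2(\omega/\xi_m)^4$. For $\beta_0<s\le1$, put $\alpha^s_m=k_m/(s-\beta_m)$ and
$$F(s)=k\cdot\alpha^s=\frac{k_0^2(1-\Theta(s))}{s-\beta_0}=s|\alpha^s|^2-|\alpha^s|_\beta^2 .$$
A zero of $F$ would contradict (A.4), and $F\to+\infty$ as $s\downarrow\beta_0$. Hence $F>0$ and $\Theta<1$. The function $\Theta$ extends continuously to the compact set $\{0\le\omega\le1,\ \omega^{2a}\le s\le1,\ 0\le h\le h_1\}$, and vanishes there for $\omega=0$ and $\omega=1$. This gives continuity and boundedness of $V$.

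Now $V=\max_s(1-s)/(sF(s))$. Let $s$ be the smallest maximizer, which is an interior point. Since $F'=-|\alpha^s|^2$, stationarity means $F=s(1-s)|\alpha^s|^2$. Hence $|\alpha^s|_\beta=s|\alpha^s|$, and $w=(1-s)\alpha^s/F$ has $|w|^2=V$.

Write $\alpha=p\alpha^s+\bar\alpha$ with $p\in\mathbb R$ and $k\cdot\bar\alpha=0$. Then $\alpha-(k\cdot\alpha)w=sp\alpha^s+\bar\alpha$. Using $\beta_m\alpha^s_m=s\alpha^s_m-k_m$ and (A.4), we obtain
$$|\alpha|_\beta^2-|\alpha-(k\cdot\alpha)w|^2=|\bar\alpha|_\beta^2-|\bar\alpha|^2\ge0 .$$
This is (A.3). It implies $|\alpha|-|\alpha|_\beta\le\sqrt V\,|k\cdot\alpha|$, with equality at $\alpha^s$. ∎

In the proof of Lemma 4 we stretch $[0,1]$ to $[0,\tau]$ by $x=\tau z$. The norms $|\cdot|_s$ then refer to the measure $dx$ and the frequencies $\omega_\nu/\tau$. The quantity $\mathcal V(f,\lambda\tau^{-2a})$ becomes $\tau^2\tilde{\mathcal V}(f,\lambda)$, where $\tilde{\mathcal V}$ is defined on $[0,\tau]$ in the same way as $\mathcal V$. The bin containing $x$ has length $h(x)+o(1)$, uniformly in $x$, where $h(x)=t\rho(x/\tau)$.

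**Proof of Lemma 4a.** For $0<h<\pi$, define a real kernel $\kappa_h$ by $\hat\kappa_h(\xi_m)=iw_m(\omega,h)$ for $0<\omega<1$, by conjugate symmetry for $-1<\omega<0$, and by zero elsewhere. On $L^2(\mathbb R)$ put
$$S_hu=\sum_j\kappa_h(\cdot-jh)\int_{(j-1/2)h}^{(j+1/2)h}u .$$
Let $S_0$ be the Fourier multiplier $i\xi(1-|\xi|^a)_+$. By Poisson summation, $S_h$ maps the sequence $\alpha_m=i\xi_m\hat u(\xi_m)$ to $(k\cdot\alpha)w$. When $1\le|\omega|\le\pi/h$, all $\beta_m$ are at least $1$. Lemma 5, Plancherel's formula and $\sum_m\operatorname{sinc}^2(\xi_mh/2)=1$ therefore give, for $h\le t\max\rho$ and any multiplier $\chi\in L^2(\mathbb R)$,
$$\|u'-S_hu\|_2\le\|u\|_{\dot H^{a+1}},\qquad\|S_h\|\le K,\qquad\|S_h\chi\|_{HS}^2=v(h)\|\chi\|_2^2. \tag{A.5}$$

We glue these operators together. Extend functions to a circle of length $4\tau$, evenly across $0$ and oddly across $\tau$. Extend the bins, $h$ and $G_f$ evenly. Use the measure $dx/4$ on the circle, so that norms are preserved.

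Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$, and put $\chi_y(x)=L^{-1/2}\chi((x-y)/L)$ for a large constant $L$. Let $S_y$ be $S_{h(y)}$, translated so that its grid contains the left endpoint of the bin containing $y$. Let $P_y$ project onto step functions on that grid, with $P_y=I$ if $h(y)=0$. Then $S_y=S_yP_y$. Define
$$Tu=\int\chi_y\,S_y(\chi_yu)\,dy .$$
Projecting the output onto functions that are odd across $0$ and even across $\tau$ makes $T$ an operator on $[0,\tau]$, and increases none of the norms below. Since $\int\chi_y^2\,dy=1$, we have
$$\Big|\int\chi_yg_y\,dy\Big|_0^2\le\frac14\int_0^{4\tau}\|g_y\|_2^2\,dy,\qquad r'=\int\chi_y(\chi_yr)'\,dy. \tag{A.6}$$
In particular, $\|T\|\le K$ independently of $L$.

Take $\Gamma$ from Lemma 2, with a small parameter $\eta_1$, and put $Uu=(\Gamma u)'+TP(u-\Gamma u)$. Then $U=UP$. With $r=u-\Gamma u$,
$$u'-Uu=\int\chi_y\big\{(\chi_yr)'-S_y\chi_yr\big\}\,dy+\int\chi_yS_yP_y\chi_y(I-P)r\,dy .$$
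By (A.5), (A.6) and Parseval's formula in $y$, the squared norm of the first integral is at most
$$\frac14\int_0^{4\tau}\|\chi_yr\|_{\dot H^{a+1}}^2dy=\sum_\nu r_\nu^2\int\Big|\frac{\omega_\nu}\tau+\frac\xi L\Big|^{2a+2}|\hat\chi(\xi)|^2\frac{d\xi}{2\pi}\le\big((1+\eta_1)|r|_{a+1}+K_{\eta_1}L^{-a-1}|r|_0\big)^2,$$
where the $r_\nu$ are the coefficients of $r$ in the normalized cosine basis.

For the second integral, let $Q_y=[y-L-\pi,y+L+\pi]$ and consider two cases.

- If $h(y)<1/L$, the Poincaré inequality gives $\|\chi_y(I-P)r\|_2\le KL^{-3/2}\|r'\|_{L^2(Q_y)}$ for large $n$.
- If $h(y)\ge1/L$, the bin endpoints in $Q_y$ differ by $o(1)$ from the grid points. A step function on the grid is then within relative $L^2(Q_y)$ error $o(1)$ of a step function on the bins. Also $|\chi_y'|\le KL^{-3/2}$. Hence $\|P_y\chi_y(I-P)\|=\|(I-P)\chi_yP_y\|\le KL^{-3/2}+o(1)$, and only the values of $r$ on $Q_y$ enter.

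By (A.6), the second integral has norm at most $(K/L+o(1))(|r|_0+|r|_1)$. Lemma 2 now gives $|u'-Uu|_0\le(1+3\eta_1)|u|_{a+1}$ for large $L$ and then large $n$.

To bound the Hilbert-Schmidt norm, apply (A.6) to the normalized indicators of the bins, and use the last identity in (A.5). A window meets two reflected copies of one bin only for a set of $y$ of measure $O(L)$, and there the bound is at most doubled. The functions $G_f$ are equicontinuous, so, uniformly in $f$,
$$\|TP\sqrt{PG_f}\|_{HS}^2\le\tau\Big(\int_0^1G_fv(t\rho)\,dz+o(1)\Big).$$
The terms of $U$ that contain $\Gamma$ have bounded norm and rank $O(\eta_1\tau)$. They add at most $K\sqrt{\eta_1\tau}$ to the Hilbert-Schmidt norm. Apply Lemma 1c and let $\eta_1\to0$. ∎

The two remaining proofs use the following fact. Let $\mathcal D$ multiply the $\nu$th cosine on $[0,\tau]$ by $\omega_\nu/\tau$, so that $|u|_s=|\mathcal D^su|_0$. For $\psi\in C_c^\infty(0,1)$, let $u(x)=\Lambda^{-1/2}\psi((x-x_0)/\Lambda)\cos(\xi x+\theta)$ have support inside $(0,\tau)$. Then, for $s>0$,
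$$|\mathcal D^su-|\xi|^su|_0\to0\quad\text{as }\Lambda\to\infty, \tag{A.7}$$
uniformly in $\tau$, $x_0$, $\theta$ and bounded $\xi$. Indeed, $|(\mathcal D^2-\xi^2)u|_0=O(1/\Lambda)$, and $|\mathcal D^{2d}u|_0=O(1)$ for integers $d$. It remains to use $|p^s-|\xi|^s|\le\varepsilon(1+p^{2d})+K_\varepsilon|p^2-\xi^2|$, valid for $p\ge0$ and $2d>s$.

**Proof of Lemma 4b.** Fix a small $\eta>0$ such that $\{t\rho=\eta\}$ has measure zero. Fix a finite set $\mathcal A$ of nonzero, finitely supported sequences, and $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$. For $\eta\le\omega\le\min(1,\pi/h)-\eta$, put
$$\tilde V(\omega,h)=\max_{\alpha\in\mathcal A}\frac{(|\alpha|-|\alpha|_\beta)_+^2}{(k\cdot\alpha)^2+\eta}\quad(h\ge\eta),\qquad\tilde V(\omega,h)=\frac{(1-\omega^a)^2}{\omega^{-2}+\eta}\quad(h<\eta).$$
Put $\tilde V=0$ for other $\omega$.

Fill $[\eta\tau,(1-\eta)\tau]$, up to a remainder of length $O(L)$, with consecutive blocks of bins. Consider a block starting at $x_0$, and put $h=h(x_0)$.

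- If $h\ge\eta$, let $\Lambda=h\lceil L/h\rceil$, and let the block have $\lceil L/h\rceil+1$ bins. Its bin endpoints are $x_0+jh+o(1)$.
- If $h<\eta$, let $\Lambda=L$, and end the block at the first bin endpoint beyond $x_0+L$.

For each multiple $\omega$ of $2\pi/\Lambda$ in the above range, take the maximizing $\alpha$. If $h<\eta$, take $\alpha_0=1$ and no other terms. With $y=x-x_0$, put
$$E(y)=\sqrt{2/\Lambda}\,\sum_m\alpha_m(i\xi_m)^{-1}e^{i\xi_m(y-h/2)} .$$
The frequencies $\pm\xi_m$ are distinct multiples of $2\pi/\Lambda$, also across different $\omega$. Hence the real and imaginary parts of $E'/|\alpha|$, restricted to $0\le y\le\Lambda$, form an orthonormal system over all $\omega$ and all blocks.

Put $u=\psi(y/\Lambda)(\operatorname{Re}E-p/\sqrt\Lambda)$, with $p$ chosen to make $u$ orthogonal to $c_0(x/\tau)$. Define a second function in the same way from $\operatorname{Im}E$. Let first $n\to\infty$ and then $L\to\infty$. The numbers $\xi_m$, and their nonzero sums and differences, stay away from zero. The Riemann-Lebesgue lemma and (A.7) give, uniformly,
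$$p=o(1),\qquad\frac{\langle u',\operatorname{Re}E'\rangle}{|\alpha|}=|\alpha|\int\psi+o(1),\qquad|u|_{a+1}\le|\alpha|_\beta+o(1).$$
If $h\ge\eta$, the mean of $u$ on the $j$th bin of the block is
$$\sqrt{2/\Lambda}\,\{\psi(jh/\Lambda)(k\cdot\alpha)\sin(\omega jh)+o(1)\},$$
so $|Pu|_0^2\le(k\cdot\alpha)^2+o(1)$. If $h<\eta$, then $|Pu|_0^2\le|u|_0^2\le\omega^{-2}+o(1)$. The same bounds hold for the second function.

Apply Lemma 1b to all these functions. There are two functions for each $\omega$, and the spacing of the $\omega$ is $2\pi/\Lambda$. Letting $n\to\infty$, $L\to\infty$ and $\int\psi\to1$, we obtain
$$\liminf\tau^{-1}\tilde{\mathcal V}(f,1)\ge\int_\eta^{1-\eta}G_f(z)\,\frac1\pi\int_0^1\tilde V(\omega,t\rho(z))\,d\omega\,dz .$$

Now let $\eta\to0$, and let $\mathcal A$ increase to the set of all nonzero, finitely supported rational sequences. If $t\max\rho<\pi$, Lemma 5 and Fatou's lemma give the claim. If $h>\pi$ and $\omega$ is slightly less than $\pi/h$, then $\beta_0<1$ and $\beta_{-1}<1$. A nonzero $\alpha$ supported on $\{0,-1\}$ with $k\cdot\alpha=0$ then has $|\alpha|>|\alpha|_\beta$, so $\tilde V\to\infty$. When $t\max\rho>\pi$, this happens on a set of $(\omega,z)$ of positive measure. ∎

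**Proof of Proposition 3.** Put $H=B\delta$ and $z_j=1/2+jH$, $0\le j\le k$. The constants $k$ and $B$ are chosen below. Use the narrow bins $[z_j,z_j+\delta^2)$ and the intervals between them. Divide the rest of $[0,1]$ into $O(1/H)$ bins of length at most $H/2$.

*An upper bound for $A_n$.* Let $\bar u_j$ be the mean of $u$ on the $j$th narrow bin, and put $Z(u)^2=|Pu|_0^2+H\sum\bar u_j^2$. On $[z_j,z_{j+1}]$, subtract the affine function with the same mean and increment as $u$, and apply Wirtinger's inequality. On the other bins apply the Poincaré inequality. This gives
$$|u|_0\le\big(H/(2\pi)+2\delta\sqrt H\big)|u|_1+3Z(u).$$
For large $n$, either $|u|_0\le\frac{2H}{3\pi}|u|_1$ or $|u|_1\le21\pi Z(u)/H$. By (2.3),
$$\Big(|u|_1-\Big(\frac{2H}{3\pi}\Big)^a|u|_{a+1}\Big)_+\le21\pi Z(u)/H .$$
For the systems that define $\mathcal V$, Bessel's inequality gives $\sum_iZ(u_i)^2\le K(H^{-1}+kH\delta^{-2})$, with $K$ independent of $k$ and $B$. If $B$ is large in terms of $k$, Theorem 1 gives, for large $n$,
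$$A_n\le M_n\le\Big(\frac{2H}{3\pi}\Big)^{2a}D_0+K\delta^{2a}\Big(\frac1{B^3}+\frac kB\Big)\le\Big(\frac{3H}{4\pi}\Big)^{2a}D_0. \tag{A.8}$$

*A good affine estimator puts a large weight on one count.* Let $u$ be the derivative of
$$\psi\Big(\frac{z-z_0}{kH}\Big)\sin\frac{\pi(z-z_0)}H .$$
Take $\psi\ne0$ in a fixed two-dimensional subspace of $C_c^\infty(0,1)$ so that $u\perp c_0$, and normalize by $|u|_{a+1}^2=D_0$. By (A.7), we can fix $k$, independently of $B$ and $n$, so that $|u|_1^2\ge(5H/(6\pi))^{2a}D_0$. Now fix $B$.

Write $u=u_e$. By (2.1), $\phi_0\pm e\in\mathcal F$. The function $u$ has zero integral on each $[z_j,z_{j+1}]$, and $\sup|u|\le K\delta^{a+1/2}$. So adding $e$ changes only the $2k$ mean counts in $[z_0,z_k]$, each by at most $Kn\delta^{a+5/2}=K(n\delta^2)^{1/2}$.

Write $\hat f_n=w_0+\sum n_jw_j$. Compare its biases at $\phi_0+e$ and $\phi_0-e$, using (A.8) and $3/4<5/6$. It follows that one of these $2k$ bins has
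$$(n\delta^2)^{1/2}\|w_j\|\ge c\delta^a .$$
By (2.1), its count has mean at least $cn\delta^2\to\infty$ under every $f\in\mathcal F$.

*Truncation improves on it.* Put $g=w_j/\|w_j\|$. Let $Y$ be the step function with values $\sqrt2\,n_l/(n|I_l|)$, so that $EY=Pu_f$. Define $\tilde f$ by $u_{\tilde f}=\Gamma Y$, with $\tau=\pi/H$ and $\eta=1/2$ in Lemma 2. Then $\langle\tilde f,g\rangle$ has variance $O(\delta^{-2}/n)=o(\delta^{2a})$. The number $p=\langle f-E\tilde f,g\rangle$ satisfies $|p|\le K_1\delta^a$ for a constant $K_1$.

Put $T=\langle\hat f_n-\tilde f,g\rangle$, let $\bar T$ be its truncation to $[-K_1\delta^a,K_1\delta^a]$, and consider the estimator $\hat f_n+(\bar T-T)g$. Since $(\bar T-p)^2\le(T-p)^2-(T-\bar T)^2$, its risk is at most
$$E_f\|\hat f_n-f\|^2-E_f(T-\bar T)^2+o(\delta^{2a}).$$
Up to an error $o_P(\delta^a)$, the variable $T$ is the sum of $\|w_j\|n_j$ and a variable independent of $n_j$. The standard deviation of $\|w_j\|n_j$ is at least $c\delta^a$. By the central limit theorem for $n_j$, the probability that $|T|>(K_1+1)\delta^a$ is bounded away from zero, uniformly in $f$. Hence $R_n\le A_n-c\delta^{2a}$ for large $n$, and (A.8) completes the proof. ∎

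## References

Belitser, E. N. and Levit, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4**, 259-273.

Ćmiel, B. (2012). Poisson intensity estimation for the Spektor-Lord-Willis problem using a wavelet shrinkage approach. *J. Multivariate Anal.* **112**, 194-206.

Ćmiel, B., Szkutnik, Z. and Wojdyła, J. (2018). Asymptotic confidence bands in the Spektor-Lord-Willis problem via kernel estimation of intensity derivative. *Electron. J. Statist.* **12**, 194-223.

Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators*. Springer, Berlin.

Dudek, A. and Szkutnik, Z. (2008). Minimax unfolding of the spheres size distribution from linear sections. *Statist. Sinica* **18**, 1063-1080.

Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6**, 925-942.

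Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Golubev, G. K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18**, 758-778.

Johnstone, I. M. and Silverman, B. W. (1991). Discretization effects in statistical inverse problems. *J. Complexity* **7**, 1-34.

Lord, G. W. and Willis, T. F. (1951). Calculation of air bubble distribution from results of a Rosiwal traverse of aerated concrete. *A.S.T.M. Bull.* **56**, 177-187.

Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* **39**, 44-48.

Pilz, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. *J. Statist. Plann. Inference* **13**, 297-318.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120-133.

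Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8**, 171-176.

Spektor, A. G. (1950). Analysis of distribution of spherical particles in non-transparent structures. *Zavodskaja Laboratorija* **16**, 173-177.

Szkutnik, Z. (2010). A note on minimax rates of convergence in the Spektor-Lord-Willis problem. *Opuscula Math.* **30**, 203-207.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley, New York.
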